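# The Computational Value of Context in Recursive Cascade Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Contextual Recursive Cascade Correlation (CRCC) with its causal restriction (RCC) on tasks for which both models see the whole input. We exhibit a causal transduction that CRCC computes with three threshold neurons, and that no RCC of sigmoidal, ReLU or threshold neurons computes on all trees, even in exact real arithmetic. At fixed precision, RCC needs $\Theta(\log n)$ hidden units on trees with $n$ vertices and $\Theta(n)$ on acyclic graphs, and no finite-state task requires more. Nearly $\sqrt n$ Boolean units are needed even to beat random guessing on one fixed graph, without weight sharing. Every further step of context gives a strictly stronger model, while no amount of context replaces two mutually recursive units.

## 1 Introduction

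Cascade Correlation grows a network one hidden unit at a time and freezes each unit once it is trained. Its recurrent version [3] was extended to structured data as *Recursive Cascade Correlation* (RCC) [17]. This model is causal: the state of a vertex depends only on what lies below it. Micheli, Sona and Sperduti observed that a new unit may also read the frozen units at the parents of a vertex, which gives *Contextual Recursive Cascade Correlation* (CRCC). In [12] they determined the "context window" of both models, i.e., which state variables can affect a given one, as a step towards comparing their computational power.

The separations obtained in this way [12, 13] concern information that RCC never receives, namely the ancestors of a vertex and the sharing of substructures. For a function of a tree that is read at the root, no information is missing, and RCC with multiplicative neurons is a universal approximator in probability [6]. The classical limitations of cascades, on sequences [5, 8, 15] and on trees [16], compare them with fully recurrent networks and rest on periodic behavior. On sequences, cascades do recognize all star-free languages [7]. These results do not tell whether context helps on a task for which RCC lacks no information, or how many hidden units it is worth.

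This paper answers both questions. The task is to evaluate expressions that build a pair of bits and select one of its components. CRCC solves it with three threshold neurons. RCC cannot solve it on all trees, whatever its size and its real weights (Theorem 2). At fixed precision, RCC needs $\Theta(\log n)$ units on trees and $\Theta(n)$ units on acyclic graphs (Theorems 1 and 3). A polynomial lower bound survives when the graph is known in advance, the units are arbitrary and vary from vertex to vertex, and only a small advantage over guessing is required (Theorem 4). The same proofs give a strict hierarchy in the depth of the context, and separate CRCC from fully recursive networks.

Several ingredients have precedents. Defeating the factors of a cascade one at a time is a known method in the algebra of tree languages [1], and past operators are known to strengthen the temporal logic CTL [9]. Our logarithmic upper bound adapts the critical vertices of parallel tree contraction [4], and is related to logarithmic-depth simulations of word automata [10]. Theorem 4 is a pointer-chasing argument in the tradition of [14], which uses limited independence to extract randomness as in [18]. Pointer chasing is applied to layered state-space models in [20]. There the recurrence is affine and the input is a sequence, whereas here a single unit can already evaluate an arbitrary Boolean circuit.

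## 2 Structured Domains

As in [12], inputs are labeled directed positional acyclic graphs (DPAGs) with a supersource $s$, which we picture at the top. A vertex $v$ has a one-hot label $\boldsymbol l(v)$, positions for children $v_1,v_2,v_3$, and two positions for parents. Positions may be empty, and a single parent occupies the first position. The *size* of a DPAG is its number of vertices. A *tree* is a DPAG in which no vertex has two parents. Duplicating all shared substructures turns a DPAG into a tree, its *unfolding*.

Let $m\ge2$ be a power of two and let $d\ge0$. An $(m,d)$-*gadget* consists, from top to bottom, of:

- a vertex labeled $\mathsf{sel}_c$, where $0\le c<m$;
- a path of $d$ vertices labeled $\mathsf{id}$;
- a complete binary tree with internal vertices labeled $\mathsf{pair}$ and leaves labeled $\mathsf{tag}_0,\dots,\mathsf{tag}_{m-1}$ from left to right.

The root of the binary tree is the *record vertex*. Each tag has one child outside the gadget, called an *input*. Every vertex of the gadget other than $\mathsf{sel}_c$ has exactly one parent.

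An $(m,d)$-*circuit* is a DPAG made of disjoint $(m,d)$-gadgets and of gates labeled $0$, $1$, $\mathsf{id}$, $\mathsf{and}$, $\mathsf{not}$. Children occupy the first positions, except that the child of a $\mathsf{not}$ gate occupies the third. Gates have their usual Boolean values, and $\mathsf{sel}_c$ takes the value of the input below $\mathsf{tag}_c$.

The transduction $\mathrm{Eval}_{m,d}$ maps an $(m,d)$-circuit to the value of its supersource. It is causal in the strongest sense, since it depends only on the unfolding. We abbreviate $\mathrm{Eval}_{2,d}$ to $\mathrm{Eval}_d$. Networks are only required to be correct on circuits.

## 3 Recursive Models

Let $\boldsymbol q^{-1}$ and $\boldsymbol q^{+1}$ list the values of their argument at the children and at the parents of a vertex. Empty positions give the null state $0$. A *recursive network* computes $\boldsymbol x(v)=\tau(\boldsymbol l(v),\boldsymbol q^{-1}\boldsymbol x(v))$. It is *finite-state* if its labels and its states range over finite sets. A CRCC with $k$ hidden units computes

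$$x_j(v)=\tau_j\big(\boldsymbol l(v),\ \boldsymbol q^{-1}[x_1(v),\dots,x_j(v)],\ \boldsymbol q^{+1}[x_1(v),\dots,x_{j-1}(v)]\big),\qquad j=1,\dots,k, \tag{1}$$

and an RCC omits the last argument. In all cases the output is $g(\boldsymbol l(s),\boldsymbol x(s))\in\{0,1\}$. We allow direct connections from $x_i(v)$ to $x_j(v)$ for $i<j$, since substitution absorbs them into $\tau_j$. We write $[P]$ for the truth value of $P$, so a threshold neuron has the form $[\text{affine function}\ge0]$.

**Definition 1 (Context Depth).** *A CRCC has context depth at most $d$ if there are $\rho_1,\dots,\rho_k\in\{0,\dots,d\}$ such that $\tau_j$ reads $x_i$ at the children only if $\rho_i\le\rho_j$, and at the parents only if $\rho_i<\rho_j$.*

Depth $0$ is RCC. Taking $\rho_j=j-1$ shows that every CRCC with $k$ units has depth at most $k-1$. This is the largest number of upward steps in the window formula of [12].

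A unit is *$b$-bit* if its values, including the null state, lie in a fixed set of at most $2^b$ reals. It is *Boolean* if this set is $\{0,1\}$. Unit $j$ is *monotone* if, for each child and each setting of all other arguments, $\tau_j$ is nondecreasing or nonincreasing in the value of $x_j$ at that child. The direction may depend on the other arguments. Thus every Boolean unit is monotone. So is every neuron that applies a monotone activation to an affine or multilinear function of its inputs, with or without rounding.

A real-valued network is *tame* if all $\tau_j$ and $g$ are definable, with parameters, in one o-minimal expansion of the real field. By Wilkie's theorem [19], this covers all finite compositions of polynomials, $\tanh$, logistic, ReLU and threshold functions, with arbitrary real weights. Multilinear interpolation makes every network of Boolean units a tame network of monotone units.

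## 4 Formal Determination of the Cost of Causality

In this section we determine how many units are needed to compute $\mathrm{Eval}_0$ without context. We begin by showing that the task is easy with context, or with mutual recursion.

**Proposition 1.**

*(i) $\mathrm{Eval}_d$ is computed by a CRCC with $d+3$ threshold neurons, and by a CRCC with $d+2$ Boolean units.*

*(ii) $\mathrm{Eval}_{m,0}$ is computed by a CRCC with $O(\log^2 m)$ threshold neurons.*

*(iii) A single recursive network with $m$ Boolean state variables computes $\mathrm{Eval}_{m,d}$ for all $d$.*

*Proof.* (i) Let $P_j(v)$ be the sum of $x_j$ over the parents of $v$. Put $x_1(v)=[\boldsymbol l(v)=\mathsf{sel}_1]$ and $x_{j+1}(v)=[P_j(v)\ge1]$ for $j\le d+1$. In a gadget with selector $c$, we have $P_{d+1}=c$ at the record vertex and $P_{d+2}=c$ at the tags. Each of these two sums vanishes at all other vertices. The last unit is

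$$x(v)=\big[\,x(v_1)+x(v_2)-x(v_3)+P_{d+2}(v)-P_{d+1}(v)\ge\theta(v)\,\big],$$

where $\theta=0$ at the labels $1$ and $\mathsf{not}$, $\theta=2$ at $\mathsf{and}$ and $\mathsf{tag}_1$, and $\theta=1$ otherwise. It evaluates gates correctly. In a gadget with inputs $a_0,a_1$, the tags get $a_0\vee c$ and $a_1\wedge c$. The record vertex therefore gets $[(a_0\vee c)+(a_1\wedge c)-c\ge1]=a_c$, which is copied up to the selector.

A Boolean unit can dispense with $x_{d+2}$. At a tag it copies the input, and at the record vertex it copies child number $1+P_{d+1}(v)$.

(ii) In the same way, pass each of the $\log_2m$ digits of $c$ down $1+\log_2m$ steps to the tags. Two further neurons fire at $\mathsf{tag}_i$ when $i<c$ and when $i>c$, and nowhere else. The last unit subtracts these two signals in place of the $P$ terms, and has $\theta=1$ at all tags. Only the selected tag then transmits its input, and the $\mathsf{pair}$ vertices compute disjunctions.

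(iii) Keep Boolean values in coordinate $0$, with zeros elsewhere. Let $\mathsf{tag}_i$ move the value to coordinate $i$, let $\mathsf{pair}$ take coordinatewise disjunctions, let $\mathsf{id}$ copy the state, and let $\mathsf{sel}_c$ read coordinate $c$. □

The lower bounds need some basic results. The first is a local form of the context window analysis of [12]. Let $B$ be a set of vertices closed under taking children, and let $\partial B$ consist of its vertices with a parent outside $B$. We call $B$ a *$d$-cut* if every $u\in\partial B$ starts a path $u=u^0,u^1,\dots,u^d$ in which $u^{e+1}$ is the only parent of $u^e$ and is an $\mathsf{id}$ vertex.

**Lemma 1.** *Let $B$ be a $d$-cut, and consider a CRCC of context depth at most $d$.*

*(i) The states in $B$ depend only on the labeled graph formed by $B$ and these paths.*

*(ii) For each $j$, the values of $x_1,\dots,x_j$ outside $B$ are determined by their values on $\partial B$ and by the labeled graph outside $B$, including its edges to $\partial B$.*

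*On a fixed graph, both statements also hold if $\tau_j$ varies with the vertex.*

*Proof.* We use induction on $j$ and, for each $j$, on the vertices from the bottom up.

For (i), let $B^e$ be $B$ together with the first $e$ new vertices of each path. This set is closed under children, and for $e<d$ its parents lie in $B^{e+1}$. We claim that $x_j$ on $B^{d-\rho_j}$ depends only on the labeled graph $B^d$. Indeed, by Definition 1, whenever $\tau_j$ at a vertex of $B^{d-\rho_j}$ reads $x_i(u)$, the vertex $u$ lies in $B^{d-\rho_i}$.

For (ii), a vertex outside $B$ has its parents outside $B$, and its children outside $B$ or in $\partial B$. Eq. (1) gives the claim. □

Now fix $m=2$, a CRCC of context depth at most $d$ with $k$ monotone units, and an integer $p\ge d+1$. A *term* is a tree consisting of a path of $p$ gates $\mathsf{id}$, placed above either a constant or a gadget whose two inputs are terms. The vertex just below this path is its *head*. Let $z(T)\in\mathbb R^k$ be the state at the head of $T$. By Lemma 1(i), it is the same wherever $T$ occurs as a subterm.

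Call a map of one or two state vectors *triangular* if two conditions hold for every $j$. Its coordinate $j$ depends only on the first $j$ coordinates of the arguments. Moreover, this coordinate is monotone in coordinate $j$ of either argument when everything else is fixed.

**Lemma 2.** *There are triangular maps $\Pi,\Lambda_0,\Lambda_1$ such that the term $T$ with selector $c$ and inputs $T_0,T_1$ satisfies*

$$z(T)=\Lambda_c\big(\Pi(z(T_0),z(T_1))\big).$$

*The output of the network on any term $T$ is a function of $z(T)$. For a tame network, all these maps are definable.*

*Proof.* Take the fragment that extends from the two heads, through the record vertex, to the $d$ vertices $\mathsf{id}$ above it. Prescribe vectors $z,z'$ at the heads, solve eq. (1) at the other vertices, and let $\Pi(z,z')$ be the state at the record vertex. By Lemma 1, $\Pi(z(T_0),z(T_1))$ is the true state of that vertex, whatever the selector.

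Coordinate $j$ of $\Pi$ involves only the first $j$ coordinates of $z,z'$. Once the first $j-1$ are fixed, the earlier units are fixed throughout the fragment. Coordinate $j$ of each head then reaches its tag through a composition of monotone maps, and $\tau_j$ at the record vertex is monotone in each of the two results. Hence $\Pi$ is triangular.

The map $\Lambda_c$ is obtained in the same way from the fragment extending from the record vertex to the top of $T$, by reading the state at the head. The output is obtained from the fragment above the head. All these maps are finite compositions of the $\tau_j$ and $g$. □

An *item* is a pair $(z,a)$ of a state vector and a bit. The item of a term $T$ consists of $z(T)$ and the value of $T$. By Lemma 2, gadgets act on items as

$$S_c\big((z,a_0),(z',a_1)\big)=\big(\Lambda_c(\Pi(z,z')),\,a_c\big).$$

**Definition 2 (Alternating Chain).** *A $j$-chain of length $t$ is a sequence of $t+1$ items, not necessarily distinct, whose vectors agree in the first $j-1$ coordinates and are nondecreasing in coordinate $j$, and whose bits alternate.*

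The record vertex must place a grid of possibilities on a line before it knows which component will be selected. The following lemma shows that this forces chains to grow.

**Lemma 3.** *Given two $j$-chains of length $t\ge1$, there is a $j$-chain of length $\lceil 6t/5\rceil$ whose members have the form $S_c(e,e')$, with $e$ in the first chain and $e'$ in the second. Moreover, there are three items such that every member has at least one of them as an argument.*

*Proof.* Let the chains be $(z_i,a_i)$ and $(z'_i,a'_i)$, for $1\le i\le N=t+1$. Give the cell $(i,i')$ of an $N\times N$ grid the *color* $(a_i,a'_{i'})$, with components numbered $0$ and $1$. Let $F(i,i')$ be coordinate $j$ of $\Pi(z_i,z'_{i'})$. The earlier coordinates are the same for all cells, and $F$ is monotone along every row and every column.

For $a\in\{0,1\}$, let $N_a\ge1$ be the number of indices $i$ with $a_i=a$, and let $i_a$ be a median of these indices. Let $W$ be the union of row $i_0$, row $i_1$ and column $1$. These three lines supply the three items.

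It suffices to find $c$ and a sequence of $\lceil6t/5\rceil+1$ cells of $W$ along which $F$ is nondecreasing and component $c$ of the color alternates. Since $\Lambda_c$ is triangular, applying $S_c$ then gives a $j$-chain, possibly after reversal.

If two cells of $W$ have the same $F$ and different colors, we can alternate between them as long as we wish. Otherwise, sort $W$ by $F$ and divide it into maximal runs of constant color. Let $R$ be the number of runs. Adjacent cells have different colors, so the index of the run is strictly monotone along each of the three lines.

We count the runs whose color has component $0$ equal to $a$. Row $i_a$ meets $N$ of them: the run of $(i_a,1)$, and $N-1$ runs that all lie on one side of it. By the choice of $i_a$, column $1$ meets at least $\lfloor(N_a-1)/2\rfloor$ such runs on each side, and in particular on the opposite side. Adding over $a$,

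$$R\ \ge\ 2N+\max\{0,\ N/2-2\}.$$

At each of the $R-1$ boundaries between runs, some component of the color changes. Thus one component $c$ changes at least

$$\lceil(R-1)/2\rceil\ \ge\ \max\{t+1,\ (5t-1)/4\}\ \ge\ 6t/5$$

times. The last inequality uses the first entry for $t\le5$ and the second for $t\ge5$. Take one cell from each maximal interval on which component $c$ is constant, and truncate the sequence if necessary. □

**Theorem 1.** *Consider a network with $k\ge1$ monotone $b$-bit units.*

*(i) If it has context depth at most $d$ and computes $\mathrm{Eval}_d$ on trees of size at most $n$, then*

$$k>\frac1{4b}\log_2\frac n{3d+7}.$$

*(ii) If it is an RCC and computes $\mathrm{Eval}_0$ on DPAGs of size at most $n$, then*

$$k=\Omega\!\left(\frac n{b^2\log(2b)}\right).$$

*Proof.* By induction on $j$, we construct two terms with different values whose vectors $z$ agree in the first $j$ coordinates.

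*Base Case:* $j=0$. Take the terms of the constants $0$ and $1$.

*Inductive Step:* the two terms for $j-1$, suitably ordered, form a $j$-chain of length $1$. Apply Lemma 3 a total of $4b$ times, always to two copies of the current chain. The resulting chain has length at least $(6/5)^{4b}\ge2^b$. Coordinate $j$ is nondecreasing along it and takes at most $2^b$ values, so two consecutive members agree in that coordinate. These are the required terms.

For $j=k$, the network gives the same output on both terms, so it errs on one of them. It remains to bound their size.

For (i), take $p=d+1$. Gadgets are nested to depth $4bk$, so each term has at most $(3d+7)2^{4bk}$ vertices. This number must exceed $n$.

For (ii), take $d=0$ and $p=\lceil\log_2(28b)\rceil$. The output of an RCC depends only on the unfolding, so subterms may be shared. Trace one inductive step backwards from its two final terms. If $r$ terms are needed after an application of Lemma 3, at most $r+3$ are needed before it. Thus at most $12b+2\le14b$ terms are needed at each of the $4bk$ levels, and each is used at most $28b$ times by the next level.

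Keep one head for each needed term. Connect it to its users through a binary fan-out tree of $\mathsf{id}$ gates of depth exactly $p$, and delete the unused vertices. This preserves the unfolding and gives indegree at most two. Each gadget, with its two incoming paths, accounts for at most $4+2p$ vertices. The network therefore errs on a circuit of size $O(kb^2\log(2b))$. □

With exact real states, the first unit may already take different values on all terms, so no collision need exist. Chains nevertheless give a contradiction. We use two facts about an o-minimal expansion of the real field.

- **Uniform finiteness** [2, Ch. 3]. For every definable $E\subseteq\mathbb R^{r}\times\mathbb R$ there is $K$ such that each fiber $\{\alpha:(y,\alpha)\in E\}$ is a union of at most $K$ points and intervals.
- **Definability of types** [11]. If $\mathcal U$ is an ultrafilter on $\mathbb R^{r'}$ and $E\subseteq\mathbb R^r\times\mathbb R^{r'}$ is definable, then $\{y:\{w:(y,w)\in E\}\in\mathcal U\}$ is definable.

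**Theorem 2.** *No tame CRCC with monotone units and context depth at most $d$ computes $\mathrm{Eval}_d$ on all trees. In particular, no such RCC computes $\mathrm{Eval}_0$ on all trees.*

*Proof.* Suppose that one does. Say that $j$ *separates* if there is a definable $H\subseteq\mathbb R^j$ that contains the first $j$ coordinates of $z(T)$ exactly when the term $T$ has value $1$. By Lemma 2, $k$ separates, while $0$ does not. Fix the least $j$ that separates, with its set $H$. Since our maps are triangular, we may truncate all vectors to $j$ coordinates. Let $Z_a\subseteq\mathbb R^j$ be the set of vectors of the terms with value $a$.

Call an item $(z,a)$ *correct* if $[z\in H]=a$. A $j$-chain of correct items alternately enters and leaves one fiber of $H$. By uniform finiteness, its length is at most $2K$. Choose $D$ with $(6/5)^D>2K$.

For $w=(y,\alpha_0,\alpha_1)\in\mathbb R^{j-1}\times\mathbb R^2$, put $w[a]=(y,\alpha_a)$. Given definable sets $E_0\supseteq Z_0$ and $E_1\supseteq Z_1$, the set

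$$\{w:\ w[0]\in E_0,\ w[1]\in E_1\} \tag{2}$$

is nonempty. Otherwise the projections of $E_0$ and $E_1$ to $\mathbb R^{j-1}$ would be disjoint, and $j-1$ would separate. The sets (2) are closed under finite intersection, so they all belong to some ultrafilter $\mathcal U$. Write $\forall^{\mathcal U}w\,P(w)$ for $\{w:P(w)\}\in\mathcal U$.

We claim that every definable $E\supseteq Z_{a_1}\times\dots\times Z_{a_r}$ satisfies

$$\forall^{\mathcal U}w_1\cdots\forall^{\mathcal U}w_r\quad (w_1[a_1],\dots,w_r[a_r])\in E. \tag{3}$$

*Base Case:* $r=1$. In (2), take $E_{a_1}=E$ and let the other set be $\mathbb R^j$.

*Inductive Step:* by definability of types, the set

$$E'=\{(z_1,\dots,z_{r-1}):\ \forall^{\mathcal U}w\ (z_1,\dots,z_{r-1},w[a_r])\in E\}$$

is definable. The base case, applied to the fibers of $E$, shows that $E'\supseteq Z_{a_1}\times\dots\times Z_{a_{r-1}}$. The inductive hypothesis for $E'$ is exactly (3).

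Now let $r=2^D$. Consider a complete binary expression of depth $D$ in the operations $S_0,S_1$, together with bits $a_1,\dots,a_r$ for its leaves. Let $E$ be the set of tuples of leaf vectors for which the expression yields a correct item. This set is definable. It contains $Z_{a_1}\times\dots\times Z_{a_r}$, because substituting terms for the leaves gives a term.

There are finitely many choices of the expression and the bits, and $\forall^{\mathcal U}$ commutes with finite conjunctions. Hence (3) gives real points $w_1,\dots,w_r$ such that *every* expression of depth $D$ whose $i$-th leaf is $(w_i[0],0)$ or $(w_i[1],1)$ yields a correct item.

The two items available at each leaf, suitably ordered, form a $j$-chain of length $1$. Applying Lemma 3 at every internal position, from the bottom up, produces a $j$-chain of correct items of length at least $(6/5)^D>2K$. This is a contradiction. □

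**Corollary 1.** *For tame networks of monotone units, context depth $d+1$ computes strictly more supersource transductions on trees than context depth $d$, for every $d\ge0$. Moreover, a recursive network with two Boolean state variables computes a transduction on trees that no such CRCC computes.*

*Proof.* The Boolean network of Proposition 1(i) computes $\mathrm{Eval}_d$ with depth at most $d+1$. The network of Proposition 1(iii) computes $\mathrm{Eval}_d$ for all $d$ at once, whereas each CRCC has finite depth. Both statements now follow from Theorem 2. □

The task involves no counting. A term has value $1$ exactly when some leaf labeled $1$ has only selected tags above it, and for fixed $d$ this is a first-order property. Thus the result of [7], that cascades recognize all star-free (equivalently, first-order) word languages, does not extend to trees.

For comparison, let us now determine what RCC *can* do when its size may grow with the input.

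**Theorem 3.** *Fix a finite-state recursive network. An RCC can compute its state at every vertex:*

*(i) on all DPAGs of size at most $n$, with $O(n)$ Boolean units;*

*(ii) on all trees of size at most $n$, with $O(\log n)$ Boolean units, or with one linear neuron and $O(\log n)$ threshold neurons.*

*Proof.* Let $\xi(v)\in Q$ be the state to be computed, encoded in binary with the null state as zero. A constant number of units can store an element of $Q$ or a map $Q\to Q$. They can also compute it from the label and from a bounded number of earlier Boolean units at the vertex and its children.

For (i), use $n$ groups of units. Group $0$ applies the transition function to null states, and group $h$ applies it to group $h-1$ at the children. Group $h$ is then correct at all vertices of height at most $h$.

For (ii), let $|v|$ be the size of the subtree at $v$, and let $L=\lfloor\log_2n\rfloor+1$. Binary digit $i$ of $|v|$ is a function of digits $0,\dots,i$ of the sizes of the children. Hence $L$ Boolean units compute $|v|$.

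Put $|v|_\ell=\lfloor|v|/2^\ell\rfloor$. At level $\ell$, call $v$ *small* if $|v|_\ell=0$. Call it *plain* if it is not small and some child $u$ has $|u|_\ell=|v|_\ell$, and *critical* otherwise. This classification takes $O(1)$ units per level.

Since $|v|_\ell\ge\sum_u|u|_\ell$, where $u$ ranges over the children, a plain vertex has exactly one child that is not small. Descending through such children leads from any non-small $v$ to a first critical vertex $A_\ell(v)$, possibly $v$ itself, which has the same value of $|\cdot|_\ell$.

One unit can *broadcast* a bit from $A_\ell(v)$ to $v$, for all non-small $v$ at once. It equals $0$ at small vertices, the given bit at critical vertices, and the disjunction of its own values at the children at plain vertices.

We maintain the following invariant at level $\ell$: each small $v$ stores $\xi(v)$, and each other $v$ stores a map $\varphi_v$ with $\xi(v)=\varphi_v(\xi(A_\ell(v)))$.

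*Base Case:* $\ell=0$. All vertices are critical, and $\varphi_v$ is the identity.

*Inductive Step:* a critical vertex with $|\cdot|_\ell=1$ has only small children, so it can compute its state. After a broadcast, every $v$ with $|v|_\ell=1$ computes $\xi(v)$ from $\varphi_v$. All vertices that are small at level $\ell+1$ now store their states.

Next, each vertex $v$ that is critical at level $\ell$ and has $|v|_\ell\ge2$ computes a map $\psi_v$ with $\xi(v)=\psi_v(\xi(A_{\ell+1}(v)))$. If $v$ is critical at level $\ell+1$, take the identity.

Otherwise, $v$ has a child $u$ with $|u|_{\ell+1}=|v|_{\ell+1}$, and its other children already store their states. Since $|u|_\ell<|v|_\ell$, the number $|u|_\ell$ is even. The vertex $A_\ell(u)$ has this same positive even value and its children have smaller values, so it is critical at level $\ell+1$. The vertices on the way to it remain plain, and hence $A_{\ell+1}(v)=A_\ell(u)$. We obtain $\psi_v$ by substituting $\varphi_u$ and the states of the other children into the transition function at $v$.

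Finally, broadcast the maps $\psi$, and let each $v$ with $|v|_\ell\ge2$ store $\varphi_v\circ\psi_{A_\ell(v)}$. Since $A_{\ell+1}(v)=A_{\ell+1}(A_\ell(v))$, the invariant holds at level $\ell+1$.

Each level costs $O(1)$ units, and at level $L$ all vertices are small.

For the version with neurons, compute $|v|=1+\sum_u|u|$ with one linear neuron. Extract its digits with $L$ threshold neurons, starting from the most significant. Each $|v|_\ell$ is linear in these digits, so the classification takes $O(1)$ threshold neurons per level. A broadcast unit is $[\sum_u x(u)+4\,\mathrm{set}(v)-4\,\mathrm{reset}(v)\ge1]$, where set and reset are earlier bits that mark the vertices at which it must be $1$ and $0$. Every remaining operation involves a bounded number of bits. □

**Corollary 2.** *Fix $b\ge1$. The least number of monotone $b$-bit units with which an RCC computes $\mathrm{Eval}_0$ on inputs of size at most $n$ is $\Theta(\log n)$ for trees and $\Theta(n)$ for DPAGs. A CRCC with three threshold neurons suffices for all $n$.*

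*Proof.* Combine Proposition 1 with Theorems 1 and 3. □

## 5 Approximation in Probability

The inputs of Theorem 1 are tailored to the network, and the proof uses stationarity. The universal approximation theorems of [6], on the other hand, fix an input distribution first. In this section we show that a polynomial gap persists in that setting. Units need not be monotone, so a $b$-bit unit may also stand for a whole layer of $b$ jointly trained Boolean units.

Let $m\ge2b$. Identify the field $\mathbb F$ with $2^{mw}$ elements with the lists of $w$ records of $m$ bits, using a polynomial basis. For $y\in\mathbb F$ and $c\in\{0,\dots,m-1\}^w$, let $y[c]\in\{0,1\}^w$ consist of bit $c_r$ of record $r$, for $r=1,\dots,w$. We regard $y[c]$ as an element of $\mathbb F$ by appending zeros. Distances between distributions are in total variation.

**Lemma 4.** *Let $t\ge2$ be even. Let $y$ be uniform in $\mathbb F$, and let $A$ be a random variable with at most $2^{bw}$ values, arbitrarily correlated with $y$. Let $c$ be uniform, and let $f$ be a uniform polynomial over $\mathbb F$ of degree less than $t$, with $(y,A)$, $c$ and $f$ mutually independent. Let $M$ be a function of $(A,c,f)$ with at most $2^t$ values. Then $(M,f(y[c]))$ is within distance*

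$$\eta=2\sqrt{t\,(0.97)^w}$$

*of $(M,U)$, where $U$ is uniform in $\mathbb F$ and independent of $M$.*

*Proof.* Let $\pi$ be the conditional law of $y[c]$ given $(A,c)$, and put $\kappa=\sum_u\pi(u)^2$. We first bound $\mathbb E\kappa$.

Given $A$, draw an independent copy $y'$ of $y$. Let $\alpha_r$ be the fraction of positions at which the $r$-th records of $y$ and $y'$ agree. Then

$$\mathbb E\kappa=\Pr\big(y[c]=y'[c]\big)=\mathbb E\prod_r\alpha_r .$$

We have $\alpha_r^m\le e^{-m(1-\alpha_r)}$, and $m(1-\alpha_r)$ counts disagreements. Therefore, for fixed $y$ and *uniform* $y'$, the mean of $\prod_r\alpha_r^m$ is at most $\gamma^{mw}$, where $\gamma=(1+e^{-1})/2$. Given $A=a$, the law of $y'$ is at most $1/\Pr(A=a)$ times the uniform law. Averaging over $a$ gives $\mathbb E\prod_r\alpha_r^m\le2^{bw}\gamma^{mw}$. By Jensen's inequality,

$$\mathbb E\kappa\le(2^{b/m}\gamma)^w\le(\sqrt2\,\gamma)^w\le(0.97)^w. \tag{4}$$

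Now fix an event for the pair $(M,\cdot)$, described by a set $E_\mu\subseteq\mathbb F$ for each value $\mu$ of $M$. Condition on $(A,c)$ and put

$$Z_\mu(f)=\sum_u\pi(u)\left([f(u)\in E_\mu]-\frac{|E_\mu|}{|\mathbb F|}\right).$$

Under this conditioning, $M$ is a function of $f$, and $y[c]$ is independent of $f$. So the probabilities of the event under the two distributions differ by at most

$$\mathbb E_f\max_\mu|Z_\mu|\le\Big(\sum_\mu\mathbb E_fZ_\mu^t\Big)^{1/t}. \tag{5}$$

The values of $f$ at up to $t$ distinct points are independent and uniform. Hence $\mathbb E_fZ_\mu^t$ is the same as for a completely random function. For such a function, Hoeffding's inequality gives $\Pr(|Z_\mu|>\lambda)\le2e^{-2\lambda^2/\kappa}$, and integration yields

$$\mathbb E_fZ_\mu^t\le2\,(t/2)!\,(\kappa/2)^{t/2}\le(t\kappa)^{t/2}.$$

Thus (5) is at most $2\sqrt{t\kappa}$. Averaging over $(A,c)$ and using (4) with the concavity of the square root completes the proof. □

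**Theorem 4.** *Let $k,b\ge1$, $d\ge0$ and $0<\varepsilon<1/2$, and let $m\ge2b$ be a power of two. There is a fixed DPAG of size*

$$O(k^2bm^2w^3+kwd),\qquad\text{where } w=O(\log(kb/\varepsilon)),$$

*and a distribution over its labelings as an $(m,d)$-circuit, with the following property. Every CRCC of context depth at most $d$ with at most $k$ units of $b$ bits agrees with $\mathrm{Eval}_{m,d}$ with probability at most $1/2+\varepsilon$. This holds for arbitrary functions $g$ and $\tau_j$, even if they are chosen separately at every vertex.*

*Proof.* Put $t=2kbw$, and choose $w=O(\log(kb/\varepsilon))$ so that $k\eta\le\varepsilon$. Draw, uniformly and independently, an element $y_0\in\mathbb F$, selector lists $c_1,\dots,c_{k+1}$, and polynomials $f_1,\dots,f_k$ of degree less than $t$. The circuit computes

$$y_i=f_i(y_{i-1}[c_i]),\qquad i=1,\dots,k,$$

and outputs the parity of $y_k[c_{k+1}]$.

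The bits of $y_0$ and of the coefficients label leaves. Each selection $y_{i-1}[c_i]$ is made by $w$ gadgets. Each $f_i$ is evaluated by a separate subcircuit, with $O(tm^2w^2)$ gates, using Horner's rule and schoolbook field arithmetic. Reducing the indegree to two with $\mathsf{id}$ gates costs a constant factor, and unused gates are deleted. Only labels are random, and the size is as stated.

Let $B_i$ consist of the $w$ record vertices that hold $y_i$ and of their descendants. This is a $d$-cut whose boundary is formed by those record vertices. Its random labels are $y_0,c_1,f_1,\dots,c_i,f_i$.

We may assume that the network has exactly $k$ units. Let $M_i^j$ list the values of its first $j$ units on $\partial B_i$. By Lemma 1(i), the pair $(M_i^k,y_i)$ is independent of all later selectors and polynomials. Moreover, for $i<k$,

$$M_{i+1}^j\ \text{ is a function of }\ (M_i^j,\,c_{i+1},\,f_{i+1}). \tag{6}$$

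Indeed, by Lemma 1(i) we can fix the labels outside $B_{i+1}$ without changing $M_i^j$ or $M_{i+1}^j$, and then apply Lemma 1(ii) to $B_i$.

Call the law of a pair *ideal* if the second component is uniform in $\mathbb F$ and independent of the first. We show that the law of $(M_i^i,y_i)$ is within $i\eta$ of an ideal law.

*Base Case:* $i=0$. The list $M_0^0$ is empty and $y_0$ is uniform.

*Inductive Step:* let $A$ list the values of unit $i+1$ on $\partial B_i$. It has at most $2^{bw}$ values. The pair $(M_{i+1}^{i+1},y_{i+1})$ is obtained from $(M_i^i,y_i)$ by the following randomized map. Draw $A$ from its conditional law, defined arbitrarily on pairs of probability zero. Then draw $c_{i+1}$ and $f_{i+1}$ independently, and apply (6) and the definition of $y_{i+1}$.

Replacing the input of this map by the nearby ideal law changes the output law by at most $i\eta$. For the ideal input, condition on the first component. Lemma 4 applies, because $M_{i+1}^{i+1}$ has at most $2^{kbw}\le2^t$ values. Since a mixture of ideal laws is ideal, the output is within $\eta$ of an ideal law. The triangle inequality completes the induction.

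By Lemma 1(ii), the output of the network is a function of $M_k^k$ and $c_{k+1}$. Under an ideal law for $(M_k^k,y_k)$, the parity of $y_k[c_{k+1}]$ is a uniform bit independent of both. The true probability of success is therefore at most $1/2+k\eta\le1/2+\varepsilon$. □

**Corollary 3.** *In each of the following cases there is a distribution on circuits of size at most $n$ on which accuracy above $1/2+1/n$ requires the stated number of units, even without stationarity.*

*(i) For a transduction computed by a CRCC with three threshold neurons, an RCC needs $\Omega(\sqrt n/\log^{3/2}n)$ Boolean units.*

*(ii) For a transduction computed by a recursive network with two Boolean state variables, a CRCC of unrestricted context depth needs $\Omega(\sqrt n/\log^{3/2}n)$ Boolean units.*

*(iii) For a transduction computed by a CRCC with $O(\log^2(2b))$ threshold neurons, an RCC needs $\Omega(\sqrt n/(b\log n)^{3/2})$ units of $b$ bits.*

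*Proof.* In Theorem 4, take $\varepsilon=1/n$ and the largest $k$ for which the size is at most $n$. For (i), use $b=1$, $m=2$ and $d=0$. For (ii), use $b=1$, $m=2$ and $d=k$, which exceeds the depth of every CRCC with at most $k$ units. For (iii), use $d=0$ and $2b\le m<4b$. Proposition 1 supplies the small networks. □

## 6 Conclusion

We have measured the value of context in hidden units. At the supersource, RCC and CRCC both depend on the entire input. They still differ in power, because context tells an inner vertex which information its ancestors will need. At fixed precision, replacing three contextual neurons costs $\Theta(\log n)$ causal units on trees and $\Theta(n)$ on acyclic graphs. These are the largest orders possible for a finite-state task. Real weights do not remove the separation, and a polynomial cost remains under approximation in probability and without weight sharing. Context also has its own limit, since a cascade of frozen units can be polynomially larger than a network of two units that depend on each other.

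Two quantitative questions remain open. Theorem 2 gives no rate at which the number of exact real neurons must grow with $n$. For approximation in probability on acyclic graphs, the worst-case number of Boolean units is only determined to lie between $\Omega(\sqrt n/\log^{3/2}n)$ and $O(n)$.
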